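# Pairwise PAL: The Shape of the Pareto Set Determines the Cost of an ε-Accurate Answer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuluaga, Krause and Püschel (2016) introduced ε-accurate Pareto sets and bounded the cost of finding one by roughly $\epsilon^{-2}$ noisy evaluations for the squared exponential kernel. We ask which objectives really need that many. We answer this for almost every objective function on a convex polytope, in any dimension and with any number of objectives. Up to logarithmic factors, exactly three costs occur: (1) $\epsilon^{-2}$, if the Pareto set is not unique or not closed; (2) $\epsilon^{-1}$, if it is unique and closed but not a union of faces of the polytope; and (3) a constant, in the remaining case. The lower bounds hold instance by instance, for every correct algorithm. One algorithm attains all three rates without knowing the case, and its output is no larger than the smallest $(\epsilon/8)$-accurate Pareto set. The main step is geometric and uses no concavity: a design on the Pareto front beats every other design, in some objective, by a multiple of their squared distance, unless a small perturbation creates a tie on the front.

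**Keywords:** multi-objective optimization, active learning, Pareto optimality, instance-dependent sample complexity, genericity

## 1. Introduction

An ε-accurate Pareto set must meet two requirements. Its members must lie within ε of the Pareto front, and together they must ε-dominate every design. The ε-PAL algorithm of Zuluaga et al. (2016) verifies both by shrinking a box around each objective vector to a diameter of about ε. The resulting bound is of order $\epsilon^{-2}$ or more, as are the bounds for its successors. In the worst case this exponent is optimal, even for one objective (Scarlett et al., 2017).

However, both requirements involve only comparisons, and nearby designs are much cheaper to compare than to evaluate. If gradients are known to accuracy $\sqrt\epsilon$, then designs at distance $\sqrt\epsilon$ can be compared to accuracy ε. So when can an ε-accurate Pareto set be certified before a single objective value is known to accuracy ε?

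The answer depends on a point that Zuluaga et al. make in passing. Dominance is only a preorder on designs, so a design on the front can be dominated by a different design. We call this a *tie*. Ties arise where two branches of the front cross, and where one branch passes behind the end of another. With one objective, almost every perturbation removes them. With several objectives they can survive all small perturbations. We show that, outside a null set of instances, ties are the only reason to pay $\epsilon^{-2}$.

### 1.1 Main Contributions

- We determine the optimal exponent of $1/\epsilon$ for almost every instance. It is 0, 1 or 2, and it can be read off the Pareto set (Theorem 2).
- We propose Pairwise PAL. On every instance it needs $\tilde O(1/(\epsilon(\epsilon+\Delta)))$ evaluations, where Δ is the distance to an instance with a tie. It also bounds the size of its output (Theorem 1).
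- We prove that Δ controls quadratic growth along the entire front (Theorem 3).
- We show that, for Gaussian process draws, all three costs have positive probability as soon as there are two objectives (Corollary 1).

### 1.2 Organization

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results and outlines their proofs. Sections 5 and 6 cover limitations and earlier work, and Section 7 gives examples. The Appendix contains the proofs.

## 2. Background and Problem Statement

### 2.1 Pareto Optimality

The design space $E\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, such as a box. Its faces are closed and include $E$ itself. We maximize $f=(f_1,\dots,f_m):E\to\mathbb R^m$. We write $\succeq$ for the componentwise order and $|\cdot|$ for the Euclidean norm. A design $y$ *dominates* $x$ if $f(y)\succeq f(x)$.

The *margin* of $x$ over $y$ is
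$$M_f(x,y)=\max_i\,\big(f_i(x)-f_i(y)\big).$$
It satisfies the triangle inequality. For a scalar function $u$, we write $f+u$ for the result of adding $u$ to every objective. Thus $M_{f+u}(x,y)=M_f(x,y)+u(x)-u(y)$.

Let $\Pi_f$ be the set of all designs whose objective vector is maximal in $f(E)$. As in Definition 1 of Zuluaga et al., the Pareto set is *unique* exactly when $f$ is injective on $\Pi_f$. The designs mapped to their Pareto front $Z(E)$ form the compact set
$$W_f=\{x\in E: M_f(x,y)\ge0\text{ for all }y\in E\}\supseteq\Pi_f .$$
By compactness, every design is dominated by a member of $\Pi_f$.

**Definition 1 (Tie)** *A tie of $f$ is a pair $(x,y)$ with $x\in W_f$, $y\ne x$ and $f(y)\succeq f(x)$. Equivalently, $M_f(x,\cdot)$ is nonnegative and vanishes at $y\neq x$.*

**Definition 2 (Type)** *The type of $f$ is*
$$a(f)=\begin{cases}0&\text{if the Pareto set is unique and is a union of faces of }E,\\ 1&\text{if it is unique and closed, but not a union of faces},\\ 2&\text{otherwise.}\end{cases}$$

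### 2.2 ε-Pareto Optimality

We use the same tolerance for all objectives. In terms of margins, Definition 5 of Zuluaga et al. reads as follows.

**Definition 3 (ε-Accurate Pareto set)** *A finite set $P\subseteq E$ is ε-accurate for $f$ if it satisfies*

- *containment: $M_f(p,y)\ge-\epsilon$ for all $p\in P$ and $y\in E$;*
- *covering: for every $x\in E$ there is a $p\in P$ with $M_f(x,p)\le\epsilon$.*

### 2.3 The Kernel and Its Function Spaces

Let $k(x,x')=\exp(-|x-x'|^2/2l^2)$ and $\omega(z)=\exp(-\sum_j z_j^2/2l^2)$. The functions $e_\alpha(z)=\omega(z)z^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the RKHS $\mathcal H_k$ (Steinwart et al., 2006). A draw from $GP(0,k)$ is $\sum_\alpha\xi_\alpha e_\alpha$, with independent standard normal $\xi_\alpha$.

Fix $R$ with $|x|\le R$ on $E$. Let $\mathcal A$ be the space of bounded holomorphic functions on the complex ball of radius $4R$ that are real at real points, with the supremum norm. By Cauchy–Schwarz, $\mathcal H_k$ embeds continuously in $\mathcal A$. The series defining a GP draw converges in $\mathcal A$ almost surely.

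Let $X$ be either $\mathcal H_k$ or $\mathcal A$. The instance class is
$$\mathcal F=\{f\in X^m:\|f_i\|_X<B\text{ for all }i\}.$$
We perturb instances within the finite-dimensional space $\Theta=\Theta_1^m$, where $\Theta_1$ consists of ω times the polynomials of degree at most 4. Its norm is $\|h\|=\max_i\|h_i\|_X$. The *distance to a tie* is
$$\Delta(f)=\inf\{\|h\|:h\in\Theta,\ f+h\text{ has a tie}\}.$$

A property holds for *almost every* $f$ if, for each $f_0\in\mathcal A^m$, it holds at $f_0+h$ for Lebesgue-almost all $h\in\Theta$.

### 2.4 Problem Statement

Evaluating $x$ returns $f(x)$ plus independent $N(0,\sigma^2I)$ noise. An algorithm is *$(\epsilon,\delta)$-correct* if, on every $f\in\mathcal F$, it stops and returns an ε-accurate set with probability at least $1-\delta$. We want the number $T$ of evaluations that such an algorithm needs on a given $f$, as $\epsilon\to0$.

Throughout, $\epsilon\le1/2$ and $\delta\le1/5$. Positive constants $c,C$ depend only on $E,R,l,m,B,\sigma$ and may change from line to line. Constants $c_f,C_f$ may also depend on $f$.

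## 3. Pairwise PAL Algorithm

### 3.1 Overview

Pairwise PAL attaches uncertainty to pairs of designs, in proportion to their distance. Put $\epsilon'=\epsilon/8$, and let Λ bound the Lipschitz constants of all objectives in $\mathcal F$. Fix a finite grid $G\subset E$ that comes within $\epsilon'/(2\Lambda+2)$ of every design. Round $j=1,2,\dots$ uses $r=2^{-j-1}$ and has the following three stages.

### 3.2 Sampling and Modeling

Choose a degree $n=O(j)$ and a repetition count $s$ as specified in Lemma 6. Let $N=\binom{n+d}{d}$. Take $N$ nodes in $E$ that maximize the absolute Vandermonde determinant for degree $n$, and evaluate each of them $s$ times. Let μ be the polynomial map of degree at most $n$ that interpolates the averages.

With probability at least $1-\delta$, each $\mu_i-f_i$ is $r$-Lipschitz in every round. Then
$$|M_\mu(x,y)-M_f(x,y)|\le r|x-y|\qquad\text{for all }x,y\in E. \tag{1}$$
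Hence $U(x,y)=M_\mu(x,y)+r|x-y|$ is an upper bound on the true margin.

### 3.3 Discarding

Keep only the designs that are certified to be near the front:
$$P_j=\{p\in G: M_\mu(p,y)\ge3r|p-y|-\epsilon'\text{ for all }y\in G\}.$$

### 3.4 Covering and Stopping

If some $x\in G$ has no $p\in P_j$ with $U(x,p)\le\epsilon'$, go to the next round. Otherwise, return a smallest $\hat P\subseteq P_j$ such that every $x\in G$ has a $p\in\hat P$ with $U(x,p)\le7\epsilon'$.

## 4. Correctness and Sample Complexity

The first theorem holds for every instance.

**Theorem 1** *For every $f\in\mathcal F$, the following holds with probability at least $1-\delta$. Pairwise PAL returns an ε-accurate Pareto set that is no larger than the smallest $(\epsilon/8)$-accurate Pareto set, and*
$$T\le\frac{C\,\log^{3d+5}(1/\epsilon)\,\log(1/\delta)}{\epsilon\,(\epsilon+\Delta(f))}.$$

The second is our main result.

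**Theorem 2** *For almost every $f\in\mathcal F$ there is an $\epsilon_f>0$ such that the following holds for all $\epsilon\le\epsilon_f$.*

*(i) With probability at least $1-\delta$, Pairwise PAL stops with*
$$T\le C_f\,\epsilon^{-a(f)}\log^{3d+5}(1/\epsilon)\log(1/\delta).$$
*If $a(f)=0$, the factor $\log^{3d+5}(1/\epsilon)$ can be dropped.*

*(ii) Every $(\epsilon,\delta)$-correct algorithm, when run on $f$, satisfies with probability at least $1/2$*
$$T\ge c_f\,\epsilon^{-a(f)}\log(1/\delta).$$

Part (ii) applies even to an algorithm designed for this particular $f$, provided it is correct on $\mathcal F$. Both theorems rest on the following inequality.

**Theorem 3** *For all $f\in\mathcal A^m$, $x\in W_f$ and $y\in E$,*
$$M_f(x,y)\ge c\,\Delta(f)\,|x-y|^2 .$$

### 4.1 Proof Outline

To prove Theorem 3, we turn a small value of $M_f(x,y)/|x-y|^2$ into a tie. If this ratio attains its infimum over $y\ne x$, a quadratic perturbation suffices. The difficulty is that the infimum may only be approached as $y\to x$, where $f$ can be arbitrarily degenerate. Lemma 2 forces the degenerate directions to form a linear subspace, so that they can be followed both forwards and backwards. A cubic perturbation then favors one of the two sides and moves the infimum away from $x$.

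Lemmas 3 to 5 show that almost every instance either has $\Delta(f)>0$ or has a tie at which trade-offs are bounded. They also identify these two alternatives with types at most 1 and type 2.

Lemmas 6 to 8 give the upper bounds. Under quadratic growth, a Lipschitz error $r$ costs only $O(r^2)$ in accuracy, so $r\approx\sqrt\epsilon$ is enough.

Lemmas 9 and 10 give the lower bounds. They use two instances within $O(\epsilon^{a(f)/2})$ of $f$ that have no ε-accurate set in common.

### 4.2 Objectives Drawn from the Gaussian Process

**Corollary 1** *Let $f_1,\dots,f_m$ be independent draws from $GP(0,k)$, and take $X=\mathcal A$. Almost surely, the conclusions of Theorem 2 hold for $f$ whenever $B>\max_i\|f_i\|_X$. If $m\ge2$, each of the three types has positive probability. If $m=1$, type 2 has probability zero.*

## 5. Discussion

### 5.1 Where the Cost Comes From

Each half of Definition 3 is cheap by itself. A fine grid achieves covering with no evaluations. An ε-maximizer of $f_1$ achieves containment, and it almost surely costs $\tilde O(1/\epsilon)$ by Corollary 1. The cost $\epsilon^{-2}$ comes from requiring both. Near a tie, the algorithm must decide where to cut off a branch, and this needs an ε-accurate comparison of distant designs.

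### 5.2 The Exceptional Set

The null set in Theorem 2 cannot be removed. Take $m=1$, $E=[-1,1]$ and $f(z)=-t\omega(z)z^4$, with $t>0$ small. Condition (7) below holds with $p=0$ and $\rho\asymp\eta^{3/4}$. Conversely, for large $A$, the instances $f$ and $f+A\epsilon^{3/4}\omega z$ share no ε-accurate set. By Lemmas 7 and 9, this instance has exponent $3/2$.

### 5.3 Limitations

Our bounds concern evaluations, for fixed $d$ and $m$. We have not optimized the logarithmic factors or the running time. The grid has order $\epsilon^{-d}$ points, and the last stage solves a set cover problem. Returning $P_j$ avoids that step and loses only the size guarantee. We use analyticity both for estimation and for genericity, so kernels of finite smoothness are not covered.

## 6. Related Work

### 6.1 Pareto Active Learning

Zuluaga et al. (2016) analyze finite design spaces and treat continuous ones by discretization. Nika et al. (2025) discretize adaptively, and Korkmaz et al. (2024) allow general ordering cones. All their bounds are of order at least $\epsilon^{-2}$. Theorem 1 recovers this exponent when $\Delta(f)=0$ and halves it when $\Delta(f)>0$.

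Auer et al. (2016) and Kone et al. (2023) give instance-dependent bounds for finitely many arms. These are expressed through gaps between arms, which vanish on a continuous front. Comparing the output size with the optimum at a smaller tolerance follows Vassilvitskii and Yannakakis (2005).

### 6.2 Single-Objective Optimization and Pure Exploration

For one very smooth, strongly concave objective, rates close to $1/\epsilon$ go back to Polyak and Tsybakov (1990). Our fast rate uses the same mechanism. What we add is a determination of when it is available for an entire nonconvex front. Wang et al. (2018) study instance-dependent rates for one nonconvex objective, through the volumes of its level sets.

Confidence bounds on differences are standard in linear bandits (Soare et al., 2014). Lemma 9 is the usual change of measure (Kaufmann et al., 2016), applied to a problem with many correct answers (Degenne and Koolen, 2019).

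### 6.3 Stability and Genericity

The growth property in Theorem 3 is a uniform version of strict efficiency of order two (Jiménez, 2002). Bounded trade-offs are due to Geoffrion (1968), and Lemma 2 adapts the idea of perturbing the ordering cone (Henig, 1982).

For scalar problems, Drusvyatskiy and Lewis (2013) link stability with quadratic growth, and Drusvyatskiy et al. (2016) obtain generic quadratic growth by tame geometry. We use tame geometry in the same spirit. Bianchi et al. (2012) relate condition numbers to the distance to ill-conditioning in convex multi-objective problems. Lovison and Pecci (2014) stratify generic local Pareto sets. We are not aware of earlier work that derives growth along a nonconvex front from the absence of ties, or that classifies instances by sampling cost in this way.

## 7. Examples

We give three nonempty open subsets of $C^2(E)^m$.

**A vertex.** Let all objectives be $C^1$-close to one linear function whose only maximizer is a vertex. That vertex is strictly best in every objective, so the type is 0.

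**A concave family.** Let all objectives be $C^2$-close to $-|z-x_0|^2$, with $x_0$ in the interior of $E$. If $y\neq x$ dominates $x$, then their midpoint is strictly better than $x$ in every objective. So there are no ties, and $\Pi_f=W_f$ is unique and closed. It contains no vertex, because $x_0$ beats every boundary design. The type is 1.

**A hidden branch.** Let $m\ge2$, and let φ be affine with $\varphi(E)=[0,1]$. Let $f$ be $C^1$-close to $((\varphi-\frac35)^2,\varphi,\dots,\varphi)$. We show that $f$ has a tie.

Let $y$ maximize $f_1$ on $\{\varphi\ge\frac12\}$, so that $\varphi(y)\approx1$ and $f_1(y)\approx0.16$. Let $x$ maximize $f_2$ on $\{\varphi\le\frac12,\ f_1\ge f_1(y)\}$. This set contains $\{\varphi=0\}$ and misses $\{\varphi=\frac12\}$.

Since $f_2$ increases strictly along the segment from $x$ to $y$, maximality forces $f_1(x)=f_1(y)$. Any design with $f_1>f_1(y)$ has $\varphi<\frac12$, and hence $f_2\le f_2(x)$. Thus $x\in W_f$. Finally, $f_i(y)>f_i(x)$ for $i\ge2$, so $(x,y)$ is a tie.

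## 8. Conclusions

For the squared exponential kernel, the cost of an ε-accurate Pareto set is almost always of order $1$, $\epsilon^{-1}$ or $\epsilon^{-2}$, up to logarithms. The largest cost is necessary exactly when a design on the front is dominated by a different design. Otherwise, pairwise comparisons certify an answer with far fewer evaluations than are needed to estimate the objective values to the same accuracy.

## Appendix A. Theoretical Analysis

For $x\in E$, put $\omega_x=\omega/\omega(x)$ and $q_x(z)=\omega_x(z)|z-x|^2$. Then $q_x\in\Theta_1$, $\|q_x\|\le C$, and $c|z-x|^2\le q_x(z)\le C|z-x|^2$ on $E$.

Let $\mathcal N_x$ be the set of inward unit normals of the facets that contain $x$. The tangent cone is $K_x=\{w:\langle\nu,w\rangle\ge0\text{ for all }\nu\in\mathcal N_x\}$. We have $E\subseteq x+K_x$, and the two sets agree near $x$. Put $\chi_x(z)=\sum_{\nu\in\mathcal N_x}\langle\nu,z-x\rangle$. Each term of this sum is nonnegative on $E$.

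For a scalar $C^2$ function $u$, write $[u]=\sup_E|\nabla u|+\sup_E\|\nabla^2u\|$.

### A.1 Ties and Quadratic Growth

**Lemma 1** *For every $C^2$ function $u$ and every $x\in E$, there is a $\psi\in\Theta_1$ with $\|\psi\|\le C[u]$ and*
$$0\le\psi(z)-(u(z)-u(x))\le C[u]\,|z-x|^2\qquad(z\in E).$$

We call ψ the *majorant* of $u$ at $x$. Note that $\psi(x)=0$.

**Proof** By Taylor's theorem, $\omega_x(z)\langle\nabla u(x),z-x\rangle$ differs from $u(z)-u(x)$ by at most $C[u]|z-x|^2$. Add a sufficiently large constant times $[u]q_x$. ∎

**Lemma 2** *Let $f\in\mathcal A^m$ and $x\in W_f$. There is a $\psi\in\Theta_1$ with $\psi(x)=0$ and the following property. For every $\tau\in(0,\frac1{2m}]$, the instance $g=f-\tau\psi$ satisfies, for some $\kappa>0$,*
$$M_g(x,z)\ge\kappa\big(|g(z)-g(x)|_\infty+\chi_x(z)+|z-x|^2\big)\qquad(z\in E). \tag{2}$$

**Proof** Let ψ be the majorant of $\sum_if_i+\chi_x+|\cdot-x|^2$ at $x$. Fix $z$, and put $D_i=f_i(z)-f_i(x)$ and $b=-\min_iD_i\ge0$. Then $M:=M_g(x,z)=b+\tau\psi(z)$.

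Since $\psi(z)\ge\sum_iD_i\ge-mb$, we have $M\ge b/2$. Hence $0\le b\le2M$, and $|\tau\psi(z)|=|M-b|\le M$. It follows that
$$\sum_i(D_i+b)+\chi_x(z)+|z-x|^2\le\psi(z)+mb\le(\tau^{-1}+2m)M .$$
Every term on the left is nonnegative. So $\chi_x(z)$, $|z-x|^2$ and $|D_i|$ are each at most a fixed multiple of $M$. The same then holds for $|g_i(z)-g_i(x)|=|D_i-\tau\psi(z)|$. ∎

**Proof of Theorem 3** Fix $x\in W_f$ and $y\ne x$. Let $g=f-\tau\psi$ be as in Lemma 2. For $b\in\mathbb R^m$ and $\alpha\in\mathbb R^d$, define on $E\setminus\{x\}$
$$\Phi_{b,\alpha}(z)=\max_i\Big(\frac{g_i(x)-g_i(z)}{q_x(z)}-b_i\Big)-\langle\alpha,z-x\rangle .$$

*Step 1: it suffices to find $|b|,|\alpha|\le\tau$ such that $\Phi_{b,\alpha}$ attains its infimum.* Suppose that the infimum $t$ is attained. Put
$$\tilde g_i(z)=g_i(z)+\big(b_i+t+\langle\alpha,z-x\rangle\big)q_x(z).$$
Then $M_{\tilde g}(x,z)=q_x(z)(\Phi_{b,\alpha}(z)-t)$ is nonnegative and vanishes at some $z\neq x$. So $\tilde g$ has a tie, and $\tilde g-f\in\Theta$.

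By (2), $t\ge-C\tau$. Also $t\le\Phi_{b,\alpha}(y)\le M_f(x,y)/q_x(y)+O(\tau)$. Letting $\tau\to0$ gives $\Delta(f)\le\|q_x\|\,M_f(x,y)/q_x(y)$, which proves the theorem.

From now on τ is fixed. Let $\vartheta(b)=\liminf_{z\to x}\Phi_{b,\alpha}(z)$, which does not depend on α. By compactness, the infimum is attained whenever it is smaller than $\vartheta(b)$.

*Step 2: a formula for ϑ.* Consider the linear subspace
$$V=\{w: Dg(x)w=0,\ \langle\nu,w\rangle=0\text{ for all }\nu\in\mathcal N_x\}.$$
For $z\in E$, linear algebra gives $\operatorname{dist}(z-x,V)=O(|Dg(x)(z-x)|+\chi_x(z))$.

Suppose that $z_n\to x$ with $\Phi_{b,\alpha}(z_n)$ bounded above. Then $M_g(x,z_n)=O(|z_n-x|^2)$. By (2) and Taylor's theorem,
$$\operatorname{dist}(z_n-x,V)=O(|z_n-x|^2). \tag{3}$$
If $V=\{0\}$, this is impossible. In that case $\vartheta=+\infty$ and we are done. So assume $V\ne\{0\}$.

Let $w\in V$ be a unit vector and let $v\in K_x$. The point $z=x+sw+s^2v$ lies in $E$ for small $s$ *of either sign*. Since $Dg(x)w=0$, Taylor expansion gives
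$$\frac{g(z)-g(x)}{q_x(z)}=Y(w,v)+sY'(w,v)+O(s^2). \tag{4}$$
Here $Y(w,v)=Dg(x)v+\frac12D^2g(x)[w,w]$, the map $Y'$ is polynomial, and both statements are uniform over bounded $v$. We claim that
$$\vartheta(b)=\min_{w\in V,\ |w|=1,\ v\in K_x}\ \max_i\big(-Y_i(w,v)-b_i\big). \tag{5}$$

By (4), $\vartheta(b)$ is at most each value on the right. For the converse, take $z_n$ realizing the lower limit. Write $z_n-x=s_nw_n+s_n^2v_n$, where $s_nw_n$ is the orthogonal projection onto $V$ and $|w_n|=1$. Then $v_n\in K_x$, and $v_n$ is bounded by (3). By (4), any limit point of $(w_n,v_n)$ attains the value $\vartheta(b)$. This proves (5).

*Step 3: moving the infimum away from $x$.* Problem (5) is semialgebraic in $b$. So it has a semialgebraic selection of minimizers $(w(b),v(b))$, and both this selection and ϑ are $C^1$ on a dense open set (see the facts listed in Section A.2). Choose $b$ in that set with $|b|\le\tau$. Put
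$$Y'_0=Y'(w(b),v(b)),\qquad b_s=b+sY'_0,\qquad z_s=x+s\,w(b_s)+s^2v(b_s).$$
By (4) and continuity of the selection,
$$\frac{g(z_s)-g(x)}{q_x(z_s)}+b=Y(w(b_s),v(b_s))+b_s+o(s).$$
Therefore
$$\begin{aligned}\Phi_{b,\alpha}(z_s)&=\vartheta(b_s)-s\langle\alpha,w(b)\rangle+o(s)\\&=\vartheta(b)+s\big(\langle\nabla\vartheta(b),Y'_0\rangle-\langle\alpha,w(b)\rangle\big)+o(s).\end{aligned}$$
Choose $|\alpha|\le\tau$ so that the coefficient of $s$ is nonzero. For small $s$ of the opposite sign, $\Phi_{b,\alpha}(z_s)<\vartheta(b)$. Hence the infimum is attained. ∎

### A.2 Generic Instances

Call a tie $(x,y)$ *proper* if there is an $L$ such that
$$|f(z)-f(x)|_\infty\le L\,M_f(x,z)\quad\text{for all }z\in E\text{ near }x. \tag{6}$$

**Lemma 3** *If $f$ has a tie, then $f+h$ has a proper tie for some arbitrarily small $h\in\Theta$.*

**Proof** Let $(x,y)$ be the tie, and take $g=f-\tau\psi$ from Lemma 2. Put $u(z)=\omega(z)|z-x|^4$. By (2), $M_g(x,z)/u(z)\to\infty$ as $z\to x$. So this ratio attains its minimum $t$ at some $y'\ne x$. Since $M_f(x,y)=0$, we have $0<t\le\tau\psi(y)/u(y)$.

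The pair $(x,y')$ is a tie of $g+tu$. Near $x$, (2) gives $tu(z)\le M_g(x,z)/2$. Hence $M_{g+tu}(x,z)\ge M_g(x,z)/2$, and (2) yields (6) for $g+tu$. The total perturbation has norm $O(\tau)$. ∎

We use the following facts about sets definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996).

- Semialgebraic sets are definable. So are the restrictions to $E$ of functions analytic near $E$, and everything obtained from these by first-order formulas.
- Every definable family of nonempty sets has a definable selection.
- The boundary of a definable subset of a Euclidean space is Lebesgue null.
- A definable map on a Euclidean space is $C^1$ outside a closed null set.

**Lemma 4** *Almost every $f$ is* regular, *meaning that:*

- *(R1) either $\Delta(f)>0$, or $f$ has a proper tie;*
- *(R2) $W_f$ is the closure of $\Pi_f$;*
- *(R3) if $W_f$ is a union of faces, then $W_{f+h}=W_f$ for all small $h\in\Theta$.*

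**Proof** Fix $f_0$. The map $(h,z)\mapsto(f_0+h)(z)$ on $\Theta\times E$ is definable.

The set of $h$ for which $f_0+h$ has a proper tie is therefore definable. By Lemma 3, its closure contains every $h$ with $\Delta(f_0+h)=0$. So (R1) holds off its boundary.

For each of the finitely many unions of faces $F$, the set $\{h:W_{f_0+h}=F\}$ is definable. Condition (R3) holds off the boundaries of these sets.

For each $\zeta\in\mathbb Q^d$, the function $h\mapsto\operatorname{dist}(\zeta,\Pi_{f_0+h})$ is definable. Almost every $h$ is a continuity point of all these functions. Take such an $h$, put $f=f_0+h$, and let $x\in W_f$. Then $x\in\Pi_{f-tq_x}$ for all $t>0$. Letting $t\to0$ gives $\operatorname{dist}(\zeta,\Pi_f)\le|\zeta-x|$. Letting $\zeta\to x$ gives (R2). ∎

**Lemma 5** *A regular $f$ has type 2 if and only if it has a tie, and then it has a proper tie. Otherwise $\Delta(f)>0$ and $W_f=\Pi_f$.*

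**Proof** Without ties, no member of $W_f$ is dominated by another design. So $\Pi_f=W_f$ is closed and $f$ is injective on it.

Conversely, let $(x,y)$ be a tie and suppose that $\Pi_f$ is closed. By (R2), $x\in\Pi_f$. Hence $f(y)=f(x)$, and the Pareto set is not unique.

The remaining claims follow from (R1). ∎

### A.3 Upper Bounds

**Lemma 6** *The parameters $n$ and $s$ can be chosen so that round $j$ uses at most $Cj^{3d+5}4^j\log(1/\delta)$ evaluations, and (1) holds in all rounds with probability at least $1-\delta$.*

**Proof** By Cramer's rule and the choice of nodes, the Lagrange polynomials are bounded by 1 on $E$. Let π be the Taylor polynomial of $f_i$ of degree $n$ at the origin. Cauchy's estimates give $|f_i-\pi|\le C2^{-n}$ on the complex ball of radius $2R$, and hence $|\nabla(f_i-\pi)|\le C2^{-n}$ on $E$.

Let ξ be the largest absolute value of the $mN$ noise averages. Then $|\mu_i-\pi|\le N(\xi+C2^{-n})$ on $E$. Markov's inequality for convex bodies states that $\sup_E|\nabla p|\le Cn^2\sup_E|p|$ for polynomials $p$ of degree at most $n$ (Wilhelmsen, 1974). So, for a fixed constant $C_1$,
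$$\sup_E|\nabla(\mu_i-f_i)|\le C_1n^2N(\xi+2^{-n}).$$

Take the smallest $n\ge1$ with $C_1n^2N2^{-n}\le r/2$. Then $n\le Cj$. Take
$$s=\big\lceil8C_1^2\sigma^2n^4N^2r^{-2}\log(2^{j+1}mN/\delta)\big\rceil .$$
By the Gaussian tail bound, $C_1n^2N\xi\le r/2$ except with probability $2^{-j}\delta$. A union bound over rounds gives (1). The round uses $Ns$ evaluations. ∎

Call $f$ *$(\rho,\eta)$-certifiable* if for every $x\in E$ there is a $p\in E$ such that
$$M_f(x,p)+\rho|x-p|\le\eta\qquad\text{and}\qquad M_f(p,y)-\rho|p-y|\ge-\eta\ \text{ for all }y\in E. \tag{7}$$

**Lemma 7** *Assume that (1) holds in all rounds. If the algorithm stops, its output is ε-accurate and no larger than any $\epsilon'$-accurate set. If $f$ is $(\rho,\epsilon'/2)$-certifiable, the algorithm stops no later than the first round with $4r\le\rho$.*

**Proof** By (1), $M_f(x,y)\le U(x,y)\le M_f(x,y)+2r|x-y|$, and
$$M_f(p,y)\ge2r|p-y|-\epsilon'\qquad(p\in P_j,\ y\in G). \tag{8}$$

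*Accuracy.* Rounding one design to $G$ changes a margin by at most $\epsilon'/2$. So (8) gives containment, and the choice of $\hat P$ gives covering with tolerance $7.5\epsilon'\le\epsilon$.

*Size.* Round an $\epsilon'$-accurate set to a set $P^*\subseteq G$, which covers with tolerance $2\epsilon'$. For each $p^*\in P^*$, the stopping rule provides a representative $\bar p\in P_j$ with $U(p^*,\bar p)\le\epsilon'$.

Given $x\in G$, choose $p\in P_j$ with $U(x,p)\le\epsilon'$, and then $p^*\in P^*$ with $M_f(p,p^*)\le2\epsilon'$. By (8), $2r|p-p^*|\le3\epsilon'$, so $U(p,p^*)\le5\epsilon'$. Since $U$ satisfies the triangle inequality, $U(x,\bar p)\le7\epsilon'$. The representatives are thus a feasible output, and $|\hat P|\le|P^*|$.

*Termination.* Given $x\in G$, round the point $p$ from (7) to $p'\in G$. As $4r\le\min(\rho,1)$, both inequalities in (7) hold for $p'$ with parameters $(4r,\epsilon')$. By (1), $p'\in P_j$ and $U(x,p')\le\epsilon'$. ∎

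**Lemma 8** *Let $\eta>0$ and $\Delta=\Delta(f)$.*

*(a) Every $f$ is $(c\eta,\eta)$-certifiable.*

*(b) If $\eta\le\Delta$, then $f$ is $(c\sqrt{\eta\Delta},\eta)$-certifiable.*

*(c) If $W_{f+h}=W_f$ for all small $h\in\Theta$, then $f$ is $(c_f,0)$-certifiable.*

**Proof** (a) Take $\rho=\eta/\operatorname{diam}E$ and any $p\in\Pi_f$ that dominates $x$.

(b) We first show that there is a constant $c_0>0$ such that, whenever $[u]\le c_0\Delta$,
$$M_{f-u}(p,y)\ge c_0\Delta|p-y|^2\qquad(p\in W_{f-u},\ y\in E). \tag{9}$$
Let ψ be the majorant of $u$ at $p$. Then
$$0\le M_{f-\psi}(p,y)-M_{f-u}(p,y)\le C[u]|p-y|^2,$$
so $p\in W_{f-\psi}$. Also $\Delta(f-\psi)\ge\Delta-C[u]$. Theorem 3, applied to $f-\psi$, gives (9) if $c_0$ is small enough.

Now let $\rho=c_1\sqrt{\eta\Delta}$, where $c_1+c_1^2\le c_0$. Given $x$, put $u(z)=\sqrt{\rho^2|z-x|^2+\eta^2}$. This function is ρ-Lipschitz, and $[u]\le\rho+\rho^2/\eta\le c_0\Delta$.

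Take $p\in\Pi_{f-u}$ that dominates $x$ under $f-u$. Then
$$M_f(x,p)\le u(x)-u(p)\le\eta-\rho|x-p|,$$
which is the first half of (7). For the second half, (9) gives
$$M_f(p,y)-\rho|p-y|\ge c_0\Delta|p-y|^2-2\rho|p-y|\ge-\frac{\rho^2}{c_0\Delta}\ge-\eta .$$

(c) Let $p\in W_f$ and $y\ne p$, and let $w$ be the unit vector from $p$ towards $y$. For a fixed small $t>0$, adding $t\,\omega_p(z)\langle w,z-p\rangle$ to $f$ keeps $p$ on the front. Evaluating at $z=y$ gives $M_f(p,y)\ge\kappa|p-y|$, with $\kappa>0$ depending only on $f$.

Given $x$, let ψ be the majorant of $\sum_if_i$ at $x$. Its norm is bounded uniformly in $x$. So there is a $\tau\in(0,1/m)$, independent of $x$, with $W_{f-\tau\psi}=W_f$. Take $p$ in this set that dominates $x$ under $f-\tau\psi$.

The differences $D_i=f_i(p)-f_i(x)$ satisfy $D_i\ge\tau\psi(p)\ge\tau\sum_jD_j$. Summing over $i$ shows that $\sum_jD_j\ge0$, so every $D_i$ is nonnegative. Therefore
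$$D_i\ge\tau\max_jD_j=\tau M_f(p,x)\ge\tau\kappa|p-x| .$$
Thus (7) holds with $\rho=\tau\kappa$ and $\eta=0$. ∎

### A.4 Lower Bounds

**Lemma 9** *Suppose that $g,g'\in\mathcal F$ have no ε-accurate set in common, and that $|g-f|,|g'-f|\le\lambda$ on $E$. Then every $(\epsilon,\delta)$-correct algorithm run on $f$ has $T\ge c\lambda^{-2}\log(1/\delta)$ with probability at least $1/2$.*

**Proof** Suppose that $\Pr_f(T\le n)\ge1/2$. For one of the two instances, say $g$, the event "$T\le n$ and the output is not ε-accurate for $g$" has probability at least $1/4$ under $f$. Under $g$ it has probability at most δ.

By the chain rule, the relative entropy between the laws of the first $n$ steps is at most $n\lambda^2/2\sigma^2$. By data processing, it is at least the binary relative entropy $\mathrm{kl}(\frac14,\delta)$. The latter is at least $c\log(1/\delta)$ for $\delta\le1/5$. ∎

**Lemma 10** *Let $f\in\mathcal F$ be regular. For all small ε, the hypothesis of Lemma 9 holds with $\lambda=C_f\,\epsilon^{a(f)/2}$.*

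**Proof** Since $\mathcal F$ is open, small perturbations from Θ stay in $\mathcal F$. We use Lemma 5 in each case.

*Type 2.* Let $(x,y)$ be a proper tie. Choose $0<b\le q_x(y)/2$ so that (6) holds on $\{q_x\le b\}$. Put
$$g=f-\frac{\epsilon}{b}\,q_x,\qquad g'=f+\frac{(L+2)\epsilon}{b}\,q_x .$$
An ε-accurate set for $g$ covers $x$, so it contains a $p$ with $M_f(x,p)+\epsilon q_x(p)/b\le\epsilon$. Both terms are nonnegative. Hence $q_x(p)\le b$ and $M_f(x,p)\le\epsilon$.

By (6), $f_i(p)\le f_i(x)+L\epsilon\le f_i(y)+L\epsilon$ for all $i$. Since $q_x(y)-q_x(p)\ge b$, we get $M_{g'}(p,y)\le-2\epsilon$. So the set violates containment for $g'$.

*Type 1.* The set $W_f$ is closed and is not a union of faces. Hence the relative interior of some face meets both $W_f$ and its complement. By connectedness, it contains a point $x\in W_f$ and points $x_n\notin W_f$ with $x_n\to x$.

Choose $y_n$ strictly better than $x_n$ in every objective. Each limit point of $y_n$ dominates $x$. There are no ties, so $y_n\to x$. The unit vectors $(y_n-x_n)/|y_n-x_n|$ lie in $K_{x_n}=K_x$. Let $w\in K_x$ be one of their limit points. By the mean value theorem, $Df(x)w\succeq0$.

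By Theorem 3, an ε-accurate set for $f$ contains a $p$ with $|p-x|\le C_f\sqrt\epsilon$. For small ε, the point $y=p+\sqrt\epsilon\,w$ lies in $E$, because $K_x$ is a convex cone. On the segment from $p$ to $y$ we have $\langle\nabla f_i,w\rangle\ge-C_f\sqrt\epsilon$. Hence $M_f(p,y)\le C_f\epsilon$.

Let $u(z)=\omega_x(z)\langle w,z-x\rangle$. Since $\nabla u(x)=w$, we have $u(y)-u(p)\ge\sqrt\epsilon/2$ for small ε. Take $g=f$ and $g'=f+A\sqrt\epsilon\,u$, with $A=2C_f+4$. Then $M_{g'}(p,y)\le-2\epsilon$, so containment fails for $g'$.

*Type 0.* Take $x\in W_f$ and $x'\ne x$ in $E$. Let $g=f$, and let every objective of $g'$ equal $-tq_{x'}$, with $t>0$ small enough that $g'\in\mathcal F$. By Theorem 3, an ε-accurate set for $f$ has a point within $O(\sqrt\epsilon)$ of $x$. An ε-accurate set for $g'$ lies entirely within $O(\sqrt\epsilon)$ of $x'$. For small ε, no set does both. ∎

### A.5 Proofs of the Main Results

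**Proof of Theorem 1** By Lemma 8(a) and (b), $f$ is $(\rho,\epsilon'/2)$-certifiable with $\rho=c\sqrt{\epsilon(\epsilon+\Delta(f))}$. Theorem 3 shows that Δ is bounded on $\mathcal F$, so $\rho\le C$. On the event of Lemma 6, Lemma 7 gives the accuracy and size claims. It also shows that the last round $J$ satisfies $2^J\le C/\rho$. Sum the costs in Lemma 6 over $j\le J$. ∎

**Proof of Theorem 2** By Lemma 4, we may assume that $f$ is regular. For type 2, part (i) follows from Theorem 1. For type 1 it follows in the same way, because $\Delta(f)>0$ by Lemma 5. For type 0, the set $W_f=\Pi_f$ is a union of faces. So (R3) and Lemmas 8(c) and 7 bound the number of rounds independently of ε. Part (ii) follows from Lemmas 9 and 10. ∎

**Proof of Corollary 1** Condition on the coefficients $\xi_\alpha$ with $|\alpha|>4$. The remaining part of $f$ has a density on Θ, so $f$ is almost surely regular by Lemma 4. (The event is measurable, since (R1)–(R3) are countable Boolean combinations of projections of Borel sets.)

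Polynomials times ω are dense in $C^2(E)$, so every nonempty $C^2$-open set has positive probability. For $m\ge2$, Section 7 and Lemma 5 then give positive probability to each type.

For $m=1$, the function $h\mapsto\max_E(f_0+h)$ is convex on Θ, and hence differentiable almost everywhere. Evaluation at any maximizer is a subgradient, and Θ separates points. So the maximizer is almost surely unique, which excludes type 2. ∎
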